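# Keeping Up with an Unknown Colleague: Sharp Logarithmic Regret in Adversarial MDPs with Off-Policy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial Markov decision process with *off-policy* feedback, the learner sees only the trajectories and rewards of a fixed, unknown policy, the *colleague*. We ask how far the learner must fall behind the colleague itself. The existing pessimistic algorithms can lose order $\sqrt T$ in $T$ episodes, and so can every learner that only imitates. We show that the optimal loss is logarithmic. For *every* known transition function with reachable states $X$ and actions $A$, the minimax regret against the colleague lies between $\frac14|X|(|A|-1)\ln T$ and $\frac14|X||A|\ln T$, up to $\mathcal O(\ln\ln T)$. The lower constant is exact if and only if actions do not affect transitions. Our algorithm is pessimistic about the colleague's policy: it plays the policy under which its own past performance would look worst. We also obtain the same logarithmic bound together with $\sqrt T$ regret against every covered comparator, scaled by a dissimilarity that vanishes at the colleague.

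## 1 Introduction

Gabbianelli et al. (2023) introduced adversarial online learning with off-policy feedback, and Anonymous (2023) extended it to Markov decision processes (MDPs) with known transitions. The learner collects the rewards of its own policy but observes only those of a colleague's policy $\pi_C$. The motivating example is a department that makes its own decisions while seeing the results of another department.

The algorithm P-REPS+ of Anonymous (2023) does not need to know $\pi_C$. Its regret bound against a comparator $\pi^*$ is $\tilde{\mathcal O}(\mathcal D(\pi^*,\pi_C)\sqrt T)$, where, in terms of occupancy measures,
$$\mathcal D(\pi^*,\pi_C)=\sum_{x,a}\frac{q^*(x,a)}{q^{\pi_C}(x,a)}.$$
This quantity is called a dissimilarity, but it does not vanish at $\pi^*=\pi_C$. There it counts the state-action pairs that the colleague can visit. Yet the colleague is the first benchmark against which the learning department would be judged, and the only policy whose performance is visible.

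If $\pi_C$ were known, copying it would give zero regret against it. An unknown $\pi_C$ can be estimated only to accuracy $1/\sqrt t$ after $t$ episodes, and an adaptive adversary can put the reward wherever the estimate is too low. This suggests that $\sqrt T$ is unavoidable. However, an adversary that exploits the estimation error also reveals that error through the rewards. We quantify this trade-off.

**Original contributions.** Let $V_T$ be the minimax expected regret against the unknown colleague.

- For every MDP, with no coverage assumption,
$$\tfrac14|X|(|A|-1)\ln T-\mathcal O(\ln\ln T)\ \le\ V_T\ \le\ \tfrac14|X||A|\ln T+\mathcal O(\ln\ln T).$$
The algorithm solves one convex program per episode and has no learning rate.
- The lower constant is exact precisely when transitions do not depend on actions. For $K$-armed bandits this gives $V_T\sim\frac{K-1}{4}\ln T$, half the classical redundancy of coding the colleague's actions.
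- One algorithm attains the logarithmic upper bound and, simultaneously, expected regret $\tilde{\mathcal O}(\sqrt{L\,\mathcal D(\pi^*,\pi_C)\,T}+|X||A|)$ against every $\pi^*$, where $L$ is the horizon.

To our knowledge, no $o(\sqrt T)$ bound against an unknown colleague was available for adaptive rewards, even with two arms.

**Paper structure.** Section 2 fixes the model. Section 3 gives the lower bounds, Section 4 the logarithmic upper bounds, and Section 5 the guarantee against all comparators. Section 6 lists what remains open. Related work is in Appendix A and proofs are in Appendices B–D.

## 2 Problem Formulation

### 2.1 Adversarial Markov Decision Processes

The states form layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and a known transition function $P$ leads from each layer to the next. Let $X$ be the set of non-terminal states. We delete states that no policy reaches, and assume $|A|\ge2$. We write $i=(x,a)$ for a state-action pair and set
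$$N=|X||A|,\qquad d=|X|(|A|-1).$$
We call $P$ *action-independent* if $P(\cdot|x,a)$ never depends on $a$. This case includes multi-armed and contextual bandits.

Each episode $t\in[T]$ runs as follows.

1. The adversary chooses rewards $r_t\in[0,1]^{X\times A}$. It is adaptive, as in Gabbianelli et al. (2023): it knows $\pi_C$ and the past, and it may randomize.
2. The learner chooses a policy $\pi_t$ without seeing $r_t$.
3. A fresh trajectory is drawn from $\pi_C$. The learner observes it and the rewards along it.

Let $O_t(i)$ indicate that this trajectory visits $i$, and let $y_t(i)=r_t(i)O_t(i)$. The expectation $\mathbb E_t$ conditions on everything before step 3 of episode $t$.

### 2.2 Occupancy Measures

The occupancy measure $q(x,a)$ of a policy is its probability of visiting $(x,a)$. For any vector $q$, write $q(x)=\sum_aq(x,a)$. Occupancy measures form the polytope $\Delta(P)$ of nonnegative vectors satisfying
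$$q(x_0)=1,\qquad q(x')=\sum_{x,a}P(x'|x,a)\,q(x,a)\quad\text{for }x'\in X\setminus\{x_0\}\tag{1}$$
(Zimin and Neu, 2013). Every $q\in\Delta(P)$ has total mass $L$. To *play* $q$ is to use the policy $q(x,a)/q(x)$.

The occupancy measures of $\pi_C,\pi_t,\pi^*$ are denoted by $p,q_t,q^*$, so that $\mathbb E_t\,y_t(i)=p(i)r_t(i)$. By reachability,
$$m:=\max_{q\in\Delta(P)}\min_i q(i)>0.$$
We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

### 2.3 Cumulative Regret

**Definition 2.1.** The regret against $\pi^*$ and the minimax regret against the colleague are
$$R_T(\pi^*)=\sum_{t=1}^T\langle q^*-q_t,r_t\rangle,\qquad V_T=\inf_{\text{learner}}\ \sup_{\pi_C,\ \text{adversary}}\mathbb E\,R_T(\pi_C).$$
The learner knows $P$ and $T$, but not $\pi_C$.

## 3 The Cost of Not Knowing the Colleague

### 3.1 Two Approaches That Fail

One state and two actions suffice to defeat both the existing algorithms and pure imitation.

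**Proposition 3.1.** *Let $L=1$ and $|A|=2$.*

*(a) P-REPS and P-REPS+ (Anonymous, 2023), with learning rate $\eta=\Theta(1/\sqrt T)$, have $R_T(\pi_C)=\Omega(\sqrt T)$ on some instance.*

*(b) Every learner that ignores the observed rewards has $\mathbb E R_T(\pi_C)\ge\sqrt T/16$ on some instance.*

### 3.2 Regret Lower Bound

Using the rewards cannot remove the regret entirely, whatever the transitions are.

**Theorem 3.2.** *For every $P$, every $T$, and every $\epsilon\in(0,1/8]$,*
$$V_T\ge\frac{d}{4+10\epsilon}\,\ln\Big(1+\frac{\epsilon^2mT}{5d}\Big).$$
*In particular, for fixed $P$, taking $\epsilon=1/\ln T$ gives $V_T\ge\frac d4\ln T-\mathcal O(\ln\ln T)$. If $P$ is not action-independent, then $\liminf_T V_T/\ln T>d/4$.*

The adversary in the proof tilts the rewards toward pairs whose occupancy is currently underestimated. The tilt is chosen so that rewards and trajectories reveal about equal amounts of information on $\pi_C$.

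Adaptivity matters here. If $L=1$ and the rewards are fixed in advance, repeating the colleague's last action gives $\mathbb E q_t=p$ for $t\ge2$, so the expected regret is at most $1$.

## 4 Pessimism about the Colleague

### 4.1 Algorithm

If the colleague's occupancy measure were $u$, the importance-weighted estimate of the learner's *own* past reward would be
$$\sum_i\frac{1}{u(i)}\sum_{s<t}y_s(i)\,q_s(i).$$
Algorithm 1 finds the $u$ that makes this estimate smallest, and plays it. The first visit to a pair supplies a seed that depends on when the visit occurs. This keeps rarely visited pairs from inflating the bound.

> **Algorithm 1: Follow the Least Favorable Colleague**
>
> **Require:** $P$, $T$, seeds $c_1,\dots,c_T>0$. Set $G_1=0$.
>
> For $t\in[T]$:
> 1. Play $q_t\in\arg\min_{u\in\Delta(P)}\sum_i G_t(i)/u(i)$.
> 2. Observe $O_t$ and $y_t$.
> 3. For each $i$ visited for the first time, set $G_{t+1}(i)=c_t$.
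> 4. For every other $i$, set $G_{t+1}(i)=G_t(i)+y_t(i)\,q_t(i)$.

The objective in step 1 is convex. It is the dissimilarity $\mathcal D$ with $G_t$ in place of the comparator, minimized over the colleague. With one state, the solution is $q_t(a)\propto\sqrt{G_t(a)}$.

### 4.2 Regret Upper Bound

Let $H=\sum_{t=1}^T1/t\le1+\ln T$.

**Theorem 4.1.** *For every $P$, every $\pi_C$, and every adaptive adversary, Algorithm 1 with $c_t=1/(tH)$ satisfies*
$$\mathbb E R_T(\pi_C)\le B_T:=\frac N4\ln(1+TH)+2N.$$

The leading constants in Theorems 3.2 and 4.1 have ratio $1-1/|A|$. For action-independent transitions the gap can be closed.

**Theorem 4.2.** *If $P$ is action-independent and $T\geq2$, then $V_T\le\frac d4\ln T+\mathcal O(N\sqrt{\ln T})$. Consequently, for any $P$,*
$$\lim_{T\to\infty}\frac{V_T}{\ln T}=\frac{|X|(|A|-1)}4\quad\Longleftrightarrow\quad P\text{ is action-independent}.$$

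Logarithmic regret also holds with high probability, with a larger constant. For this we replace the objective by the reward-weighted likelihood of Dayan and Hinton (1997), taken over occupancy measures.

**Theorem 4.3.** *Let $q_t=\arg\max_{u\in\Delta(P)}\sum_i\big(1+\sum_{s<t}y_s(i)\big)\ln u(i)$. With probability at least $1-\delta$,*
$$R_T(\pi_C)\le2N\ln\Big(1+\frac{LT}N\Big)+N+L\ln\frac1\delta.$$

## 5 Competing with Every Policy

### 5.1 Algorithm

Theorem 4.1 holds for adaptive rewards. It therefore applies to $(1-v_t)r_t$ for any weights $v_t\in[0,1]$ that the learner chooses from past data. Thus the learner can act as if it could hand a fraction $1-v_t$ of each episode to the unknown colleague, at total cost $B_T$.

Algorithm 2 learns the remaining part $z_t$ in the convex set
$$\mathcal Z=\{vq:\ v\in[0,1],\ q\in\Delta(P)\}.$$
It uses pessimistic reward estimates, a Prod update started near $0$, and the divergence
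$$D_\eta(z\|z')=\sum_i\frac1{\eta(i)}\Big(z(i)\ln\frac{z(i)}{z'(i)}-z(i)+z'(i)\Big).$$

> **Algorithm 2: Policy Search Anchored at the Colleague**
>
> **Require:** $P$, $T$. Set $\Lambda=\ln(4NLT^2)$ and $n_0=\lceil2\Lambda\rceil$. Start a copy $\mathsf B$ of Algorithm 1 with $c_t=1/(tH)$.
>
> For $t\in[T]$:
> 1. If $n=t-1$ belongs to $\{n_0,2n_0,4n_0,\dots\}$, start an epoch by setting
> $$\epsilon=\sqrt{2\Lambda/n},\qquad\sigma(i)=\min\Big\{1,\ \epsilon+\sqrt{\tfrac1n\textstyle\sum_{s\le n}O_s(i)}\Big\},$$
> $$\eta(i)=\epsilon\,\sigma(i)/2,\qquad\tilde z_t(i)=\eta(i)/(NT).$$
> 2. Set $z_t=0$ if $t\le n_0$, and $z_t=\arg\min_{z\in\mathcal Z}D_\eta(z\|\tilde z_t)$ otherwise.
> 3. Set $v_t=\frac1L\sum_iz_t(i)$, obtain $q^{\mathsf B}_t$ from $\mathsf B$, and play $q_t=z_t+(1-v_t)q_t^{\mathsf B}$.
> 4. Pass $O_t$ and $(1-v_t)y_t$ to $\mathsf B$.
> 5. If $t>n_0$, set
> $$\hat g_t(i)=\frac{y_t(i)}{\sigma(i)^2}-\frac1L\sum_{i'}y_t(i'),\qquad\tilde z_{t+1}(i)=z_t(i)\big(1+\eta(i)\hat g_t(i)\big).$$

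### 5.2 Regret Upper Bound

Remove from $q^*$ the largest multiple of $p$ that it contains, and measure what is left:
$$\kappa=\min_{i:\,p(i)>0}\frac{q^*(i)}{p(i)},\qquad\mathcal D_\circ(\pi^*,\pi_C)=\sum_i\frac{q^*(i)-\kappa p(i)}{\sqrt{p(i)}}.$$
This quantity vanishes exactly when $q^*=p$. By Cauchy–Schwarz and $\mathcal D\ge L$, it satisfies $\mathcal D_\circ\le\sqrt{L\mathcal D}\le\mathcal D$.

**Theorem 5.1.** *For every $P$, every $\pi_C$, every adaptive adversary, and every comparator $\pi^*$, Algorithm 2 satisfies*
$$\mathbb E R_T(\pi^*)\le B_T+2+31\,\mathcal D_\circ(\pi^*,\pi_C)\sqrt{\Lambda T}.$$

Competing with all policies thus adds only $2$ to the bound against the colleague. Against other comparators, the factor $\mathcal D$ of P-REPS+ becomes at most $\sqrt{L\mathcal D}$, without tuning to $\pi^*$. Unlike the bound stated for P-REPS+, this one is in expectation.

## 6 Conclusions and Future Works

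Keeping up with an unknown colleague costs about $\frac14\ln T$ per state-action pair, on every MDP. Paying only this cost is compatible with learning any better policy that the colleague covers.

Two questions remain open. When actions affect transitions, we place the asymptotic ratio $V_T/\ln T$ in $(d/4,N/4]$ but do not identify it. We also do not know whether the constant $1/4$, or Theorem 5.1, can be achieved with high probability.

## A Related Work

**Online learning with off-policy feedback.** For bandits, Gabbianelli et al. (2023) obtain regret $\tilde{\mathcal O}(\mathcal D\sqrt T)$ with an unknown behavior policy. They obtain $\tilde{\mathcal O}(\sqrt{\mathcal DT})$ with a known one and a learning rate tuned to the comparator. Anonymous (2023) and Bacchiocchi et al. (2024) treat MDPs. The latter also prove a lower bound in terms of the best policy in hindsight. The guarantees in this line of work remain of order $\sqrt T$ at $\pi^*=\pi_C$.

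**Small regret against a baseline.** Constant regret against a *given* baseline is compatible with $\tilde{\mathcal O}(\sqrt T)$ regret against all comparators. This holds under full information (Even-Dar et al., 2008; Sani et al., 2014), and under bandit feedback when the baseline has full support (Müller et al., 2025). These methods must be able to play the baseline. Algorithm 2 borrows their idea of starting with almost all weight on it, and uses Theorem 4.1 to remove that requirement. Its other ingredients are Prod (Cesa-Bianchi et al., 2007), coordinate-wise learning rates (e.g., Chen et al., 2021), and the pessimistic estimates of the off-policy papers above.

**Unknown baselines with fixed rewards.** Simão et al. (2020) pay order $n^{-1/2}$ for estimating a baseline from $n$ trajectories. Rajaraman et al. (2020) match a stochastic expert at rate $\ln n/n$ in expectation, without observing rewards. Their reward function cannot react to the data, and Proposition 3.1(b) shows that this restriction is essential.

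**Other sources of ideas.** Objectives of the form $\sum_iG(i)/u(i)$ appear in online variance reduction (Borsos et al., 2018), where the learner chooses the sampling distribution. Our adversary resembles the insider of Kyle (1985), who profits from a public estimation error while gradually revealing it. The coding redundancy $\frac{K-1}2\ln T$ mentioned in the introduction is that of Krichevsky and Trofimov (1981).

## B Lower Bounds

### B.1 Proof of Proposition 3.1

(a) Let $r_t=(1,0)$, and let the colleague always take action 1. Both algorithms start from the uniform policy and apply exponential weights to estimates with $\hat r_t(1)\le1$ and $\hat r_t(2)=0$. Hence $q_t(2)\ge1/(1+e)$ for $t\le1/\eta$. The regret is $\sum_tq_t(2)=\Omega(\sqrt T)$.

(b) Consider the two colleagues with $p(1)=\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt T)$. Let $\bar q_t$ be the mean of $q_t(1)$ given the colleague's past actions. The adversary chooses $r_t=(1,0)$ if $\bar q_t<p(1)$, and $r_t=(0,1)$ otherwise. The expected regret in episode $t$ is then $\mathbb E|p(1)-\bar q_t|$.

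The two laws of the action sequence have KL divergence at most $11\epsilon^2T$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected regrets in episode $t$ therefore sum to at least $2\epsilon\cdot\frac12$. So one of the two totals is at least $\epsilon T/2=\sqrt T/16$. ∎

### B.2 Proof of Theorem 3.2

We use the following form of the van Trees inequality (Gill and Levit, 1995). Let a real parameter have a continuously differentiable prior density on $[-b,b]$ that vanishes at the endpoints and has Fisher information $I_0$. Let an observation take finitely many values, with positive probabilities that are smooth in the parameter, and with Fisher information at most $I$. Then every estimator has mean squared error at least $1/(I_0+I)$. The squared-cosine density on $[-b,b]$ has $I_0\le10/b^2$.

**The colleague.** Fix $q^0\in\Delta(P)$ with $\min_iq^0(i)=m$. The homogeneous version of (1) consists of $|X|$ linear equations, so it has $d$ solutions $u_1,\dots,u_d$ that are orthonormal for
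$$\langle u,u'\rangle_0=\sum_i u(i)u'(i)/q^0(i).$$
Choose any $\lambda_j\in(0,1]$ such that
$$\lambda_j\ge1-\sum_xu_j(x)^2/q^0(x).\tag{2}$$
The choice $\lambda_j=1$ is always allowed.

Let $b=\epsilon\sqrt{m/d}$. Draw $\theta_1,\dots,\theta_d$ independently from the squared-cosine density, and set $p_\theta=q^0+\sum_j\theta_ju_j$. Every vector $u$ satisfies $|u(i)|/q^0(i)\le\|u\|_0/\sqrt m$. Hence
$$|p_\theta(i)/q^0(i)-1|\le\epsilon,$$
and in particular $p_\theta\in\Delta(P)$. The colleague plays $p_\theta$.

**The adversary.** Define recursively $\bar\theta_t$ as the posterior mean of $\theta$ given the observations of the first $t-1$ episodes. It is a fixed function of those observations. The adversary draws the $r_t(i)$ as independent Bernoulli variables with means
$$\mu_t(i)=\frac12+\frac1{2q^0(i)}\sum_j\sqrt{\lambda_j}\,(\theta_j-\bar\theta_{t,j})\,u_j(i)\ \in\ \Big[\frac12-\epsilon,\frac12+\epsilon\Big].$$
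For each fixed $\theta$ this is an admissible adversary. It therefore suffices to bound the regret averaged over $\theta$.

Given the learner's information, every $r_t(i)$ has mean $1/2$. So both $q_t$ and $p_{\bar\theta_t}$ earn $L/2$ in expectation. By orthonormality,
$$\mathbb E\langle p_\theta-q_t,r_t\rangle=\mathbb E\langle p_\theta-p_{\bar\theta_t},\mu_t\rangle=\frac12\sum_j\sqrt{\lambda_j}\ \mathbb E(\theta_j-\bar\theta_{t,j})^2.\tag{3}$$

**Information per episode.** Condition on the past observations. The score of the trajectory with respect to $\theta_j$ is the sum, over its pairs $(x,a)$, of
$$\frac{u_j(x,a)}{p_\theta(x,a)}-\frac{u_j(x)}{p_\theta(x)}.$$
These terms are martingale differences along the trajectory. By (2), the Fisher information of the trajectory is
$$\sum_i\frac{u_j(i)^2}{p_\theta(i)}-\sum_x\frac{u_j(x)^2}{p_\theta(x)}\le\frac1{1-\epsilon}-\frac{1-\lambda_j}{1+\epsilon}\le\lambda_j+3\epsilon.$$
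The observed rewards add
$$\sum_ip_\theta(i)\,\frac{\lambda_ju_j(i)^2}{4q^0(i)^2\,\mu_t(i)(1-\mu_t(i))}\le\lambda_j\frac{1+\epsilon}{1-4\epsilon^2}\le\lambda_j+2\epsilon.$$
By the chain rule, $t-1$ episodes carry information at most $(2\lambda_j+5\epsilon)(t-1)$.

**Conclusion.** The set of possible observation sequences is finite and does not depend on $\theta$. Apply van Trees to $\theta_j$, conditionally on the other coordinates:
$$\mathbb E(\theta_j-\bar\theta_{t,j})^2\ge\frac1{10/b^2+(2\lambda_j+5\epsilon)(t-1)}.$$
Insert this into (3), sum over $t$, and compare the sum with an integral. This gives
$$V_T\ge\sum_{j=1}^d\frac{\sqrt{\lambda_j}}{4\lambda_j+10\epsilon}\,\ln\Big(1+\frac{\lambda_j\epsilon^2mT}{5d}\Big).\tag{4}$$
Taking every $\lambda_j=1$ proves the first claim.

Now suppose $P(\cdot|x,a)\ne P(\cdot|x,a')$. Start from the uniform policy and move probability from $a$ to $a'$ at $x$. This changes the occupancy of a state in the next layer, which is non-terminal because the last layer is a singleton. We can therefore choose $u_1$ with $u_1(x')\ne0$ for some $x'\in X$. Then (2) allows $\lambda_1<1$. Keep the other $\lambda_j$ equal to $1$. Letting $T\to\infty$ and then $\epsilon\to0$ in (4) gives
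$$\liminf_T\frac{V_T}{\ln T}\ge\frac{d-1+\lambda_1^{-1/2}}4>\frac d4.\qquad∎$$

## C Regret against the Colleague

Let $F(G)=\min_{u\in\Delta(P)}\sum_iG(i)/u(i)$. The minimum is finite because $m>0$, and it is attained by lower semicontinuity. The function $F$ is nondecreasing in each coordinate, and $F(0)=0$.

### C.1 One-Step Inequality

**Lemma C.1.** *Let $G\ge0$ have support $S$, and let $q$ attain $F(G)$. Given $y\in[0,1]^S$, set $G'(i)=G(i)+y(i)q(i)$ on $S$ and $G'(i)=0$ elsewhere. Then*
$$\sum_{i\in S}y(i)\le F(G')-F(G)+\frac14\sum_{i\in S}\ln\frac{G'(i)}{G(i)}.$$

*Proof.* All sums run over $S$. Let $u$ attain $F(G')$. Both $q$ and $u$ are positive on $S$. First-order optimality of $q$ in the direction $u-q$ gives
$$\sum_i\frac{G(i)u(i)}{q(i)^2}\le\sum_i\frac{G(i)}{q(i)}=F(G).$$
By the AM–GM inequality,
$$F(G')+F(G)\ge\sum_i\Big(\frac{G'(i)}{u(i)}+\frac{G(i)u(i)}{q(i)^2}\Big)\ge2\sum_i\frac{\sqrt{G(i)G'(i)}}{q(i)}.$$
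Subtract $2F(G)$ and use $y(i)=(G'(i)-G(i))/q(i)$ to obtain
$$F(G')-F(G)\ge\sum_iy(i)(1-\beta_i),\qquad\beta_i=\frac{\sqrt{G'(i)}-\sqrt{G(i)}}{\sqrt{G'(i)}+\sqrt{G(i)}}.$$
Finally, $y(i)\le1$ and
$$0\le\beta_i=\tanh\Big(\frac14\ln\frac{G'(i)}{G(i)}\Big)\le\frac14\ln\frac{G'(i)}{G(i)}.\tag{5}$$
∎

### C.2 Proof of Theorem 4.1

Let $\tau_i$ be the first episode in which $i$ is visited. Put $\rho_i=G_{T+1}(i)/c_{\tau_i}$ if $\tau_i\le T$, and $\rho_i=1$ otherwise.

Apply Lemma C.1 in each episode to the pairs visited in earlier episodes. First visits contribute at most $N$ to the total observed reward, and adding their seeds can only increase $F$. Telescoping gives
$$\sum_{t,i}y_t(i)\le N+F(G_{T+1})+\frac14\sum_i\ln\rho_i.\tag{6}$$
The left side has expectation $\mathbb E\sum_t\langle p,r_t\rangle$.

To bound $F(G_{T+1})$, evaluate its objective at $u=p$. Pairs with $p(i)=0$ are never visited. For the others, $\mathbb P(\tau_i=t)\le p(i)$ and $\mathbb E_t[y_t(i)q_t(i)/p(i)]=q_t(i)r_t(i)$. Since rewards are nonnegative,
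$$\mathbb EF(G_{T+1})\le N\sum_tc_t+\mathbb E\sum_t\langle q_t,r_t\rangle.\tag{7}$$

It remains to bound $\rho_i$ for $p(i)>0$. Given $\tau_i=t$, the expected number of later visits to $i$ is at most $Tp(i)$, and each adds at most $1$ to $G(i)$. So whenever $c_t\ge1/(tH)$ for all $t$,
$$\mathbb E\rho_i\le1+Tp(i)\,H\sum_{t\ge1}t\,p(i)(1-p(i))^{t-1}=1+TH.\tag{8}$$
Combine (6)–(8) with Jensen's inequality and $\sum_tc_t=1$. ∎

### C.3 Proof of Theorem 4.2

**One state.** Let $K=|A|$ and $M=\sqrt H\ge1$. Run Algorithm 1 with $c_1=M$ and $c_t=1/(tH)$ for $t\ge2$. Write $Z=\sum_a\sqrt{G(a)}$. By Cauchy–Schwarz, $F(G)=Z^2$ and $q(a)=\sqrt{G(a)}/Z$. After the first episode, $Z^2\ge M$.

Consider a repeat visit to an action $a$, with reward $y$. Primes denote values after the update. Let $h=\sqrt{G'(a)}-\sqrt{G(a)}$. Then
$$y=2Zh+h^2/q(a),\qquad F'-F=2Zh+h^2\le y\le1.$$
With $\beta_a$ as in (5), we have $h^2/q(a)=y\beta_a$. We also have $(1-q(a))Z=(1-q'(a))Z'$ and $Z'/Z\le1+\frac1{2M}$. Therefore
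$$y-(F'-F)=y\beta_a(1-q(a))\le\frac14\Big(1+\frac1{2M}\Big)(1-q'(a))\ln\frac{G'(a)}{G(a)}.$$
As $G(a)$ increases to $G'(a)$, the derivative of $\ln F$ with respect to $\ln G(a)$ is the current probability of $a$, which is at most $q'(a)$. Hence $\ln(F'/F)\le q'(a)\ln(G'(a)/G(a))$, and
$$y-(F'-F)\le\frac14\Big(1+\frac1{2M}\Big)\Big(\ln\frac{G'(a)}{G(a)}-\ln\frac{F'}F\Big).\tag{9}$$

Let $a_1$ be the colleague's first action. Each later first visit at most doubles $Z$, and $F(G_{T+1})/M\ge\rho_{a_1}$. The terms $\ln(F'/F)$ over repeat visits thus sum to at least $\ln\rho_{a_1}-K\ln4$. Summing (9), we can replace the last term of (6) by
$$\frac14\Big(1+\frac1{2M}\Big)\Big(\sum_{a\ne a_1}\ln\rho_a+K\ln4\Big).$$
By concavity and (8),
$$\mathbb E\sum_{a\ne a_1}\ln\rho_a\le(K-1)\ln\frac{\sum_a\mathbb E\rho_a}{K-1}\le(K-1)\ln(2+2TH).$$
Since $\sum_tc_t\le M+1$, inequality (7) now gives
$$\mathbb ER_T(\pi_C)\le\frac{K-1}4\ln T+\mathcal O(K\sqrt{\ln T}).$$

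**Action-independent transitions.** All policies visit $x$ with the same probability $p(x)$. Thus
$$\mathbb ER_T(\pi_C)=\sum_x\mathbb E\sum_tO_t(x)\,\big\langle\pi_C(\cdot|x)-\pi_t(\cdot|x),\,r_t(x,\cdot)\big\rangle.$$
Run one copy of the one-state algorithm at each $x$, advancing it only when the colleague visits $x$. At each visit the action is a fresh draw from $\pi_C(\cdot|x)$. Each copy therefore faces an adaptive one-state game of at most $T$ rounds, which we pad with zero rewards. Summing over $x$ proves the upper bound. The equivalence follows from Theorem 3.2. ∎

### C.4 Proof of Theorem 4.3

**A pathwise bound.** Let $W_t=1+\sum_{s<t}y_s$ and $\Phi_t=\sum_iW_t(i)\ln q_t(i)$. Optimality of $q_t$ gives
$$\sum_iW_t(i)\,\frac{q_{t+1}(i)}{q_t(i)}\le\sum_iW_t(i).$$
For $\xi>0$ and $0<W\le W'\le W+1$, maximizing over $\xi$ shows that
$$W'\ln\xi-W(\xi-1)\le W'\ln\frac{W'}W-(W'-W)\le(W'-W)\ln\frac{W'}W\le\ln\frac{W'}W.$$
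Apply this with $\xi=q_{t+1}(i)/q_t(i)$ and sum over $i$:
$$\Phi_{t+1}-\Phi_t\le\sum_iy_t(i)\ln q_t(i)+\sum_i\ln\frac{W_{t+1}(i)}{W_t(i)}.$$
By concavity, the last terms total at most $N\ln(1+LT/N)$ over all episodes.

Let $\gamma=N/(N+LT)$. Comparing $q_{T+1}$ with $(1-\gamma)p+\gamma q_1$ gives
$$\Phi_{T+1}\ge\Phi_1+N\ln\gamma+LT\ln(1-\gamma)+\sum_{t,i}y_t(i)\ln p(i).$$
Define $U_t=\sum_iy_t(i)\ln(p(i)/q_t(i))$, summing over visited pairs. Since $-LT\ln(1-\gamma)\le N$, we obtain
$$\sum_tU_t\le2N\ln(1+LT/N)+N.\tag{10}$$

**Concentration.** A trajectory contains $L$ pairs. By AM–GM and the inequality $\xi^r\le1+r(\xi-1)$ for $r\in[0,1]$,
$$\mathbb E_te^{-U_t/L}\le\frac1L\sum_{i:\,p(i)>0}p(i)\Big(\frac{q_t(i)}{p(i)}\Big)^{r_t(i)}\le1+\frac{\langle q_t-p,r_t\rangle}L\le e^{\langle q_t-p,r_t\rangle/L}.$$
Hence $\mathbb E\exp\big((R_T(\pi_C)-\sum_tU_t)/L\big)\le1$. Markov's inequality and (10) finish the proof. ∎

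## D Regret against Every Policy

We prove Theorem 5.1, assuming $\mathcal D_\circ<\infty$.

### D.1 Regret Decomposition

Let $z^*=q^*-\kappa p$. It is nonnegative and satisfies (1) with initial mass $1-\kappa\in[0,1]$, so $z^*\in\mathcal Z$.

Define $g_t(i)=r_t(i)-\langle p,r_t\rangle/L$. For $z=vq\in\mathcal Z$, we have $\langle z,g_t\rangle=\langle z-vp,r_t\rangle\in[-L,L]$. In particular, $\langle z^*,g_t\rangle=\langle q^*-p,r_t\rangle$. It follows that
$$R_T(\pi^*)=\sum_t\big\langle p-q_t^{\mathsf B},(1-v_t)r_t\big\rangle+\sum_t\langle z^*-z_t,g_t\rangle.\tag{11}$$
The weight $v_t$ is determined before trajectory $t$ is drawn. By Theorem 4.1, the first sum has expectation at most $B_T$.

### D.2 One Epoch

Consider the epoch that starts after episode $n$. It has at most $n$ episodes.

**A pathwise bound.** We have $\epsilon\le\sigma(i)\le1$ and $|\hat g_t(i)|\le\sigma(i)^{-2}$, so $|\eta(i)\hat g_t(i)|\le1/2$. All iterates are positive, because $\mathcal Z$ contains a positive vector. The Bregman projection inequality and $\ln(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$ give
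$$\begin{aligned}
D_\eta(z^*\|\tilde z_t)-D_\eta(z^*\|\tilde z_{t+1})&\ge D_\eta(z^*\|z_t)-D_\eta(z^*\|\tilde z_{t+1})\\
&=\sum_i\frac{z^*(i)}{\eta(i)}\ln\big(1+\eta(i)\hat g_t(i)\big)-\langle z_t,\hat g_t\rangle\\
&\ge\langle z^*-z_t,\hat g_t\rangle-\sum_iz^*(i)\,\eta(i)\,\hat g_t(i)^2.
\end{aligned}$$
Since $\eta(i)\ge\Lambda/n\ge1/T$, the initial divergence is at most $1/T+\Lambda\sum_iz^*(i)/\eta(i)$. Summing over the epoch,
$$\sum_t\langle z^*-z_t,\hat g_t\rangle\le\frac1T+\sum_iz^*(i)\Big(\frac\Lambda{\eta(i)}+\eta(i)\sum_t\hat g_t(i)^2\Big).\tag{12}$$

**The good event.** The number of visits to $i$ in the first $n$ episodes is binomial with mean $\nu=np(i)$. By the Chernoff and Bernstein inequalities, it lies in
$$\big[\nu-\sqrt{2\nu\Lambda},\ \nu+\sqrt{2\nu\Lambda}+2\Lambda/3\big]$$
with probability at least $1-2e^{-\Lambda}$. Its square root is then within $\sqrt{2\Lambda}$ of $\sqrt\nu$. So with probability at least $1-2Ne^{-\Lambda}$,
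$$\sqrt{p(i)}\le\sigma(i)\le\sqrt{p(i)}+2\epsilon\quad\text{for all }i.$$

This event is determined before the epoch starts. On it,
$$0\le g_t(i)-\mathbb E_t\hat g_t(i)=r_t(i)\Big(1-\frac{p(i)}{\sigma(i)^2}\Big)\le\frac{4\epsilon}{\sigma(i)},\qquad\mathbb E_t\hat g_t(i)^2\le\frac{p(i)}{\sigma(i)^4}+1\le\frac2{\sigma(i)^2}.$$
Condition on the first $n$ episodes, take expectations in (12), and use $z_t\ge0$. On the good event, the epoch contributes at most
$$\frac1T+\Big(\frac{2\Lambda}\epsilon+5n\epsilon\Big)\sum_i\frac{z^*(i)}{\sigma(i)}\le\frac1T+6\sqrt{2\Lambda n}\ \mathcal D_\circ$$
to the expectation of the second sum in (11).

### D.3 Regret Bound

The expectation of the second sum in (11) has three parts.

- **Good events.** The epoch starting points satisfy $\sum\sqrt n\le\sqrt T/(1-2^{-1/2})$. These epochs contribute at most $1+29\,\mathcal D_\circ\sqrt{\Lambda T}$.
- **Bad events.** Each episode costs at most $2L$, so these contribute at most $2LT\cdot2Ne^{-\Lambda}\le1$.
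- **Initial episodes.** For $t\le n_0\le3\Lambda$ we have $z_t=0$ and $g_t\le1$. These episodes contribute at most $\min\{n_0,T\}\sum_iz^*(i)\le\mathcal D_\circ\sqrt{3\Lambda T}$.

Adding $B_T$ for the first sum in (11) proves the theorem. ∎
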